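\documentclass[aps,pre,groupedaddress,showkeys]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\pair}[2]{\left(#1\,|\,#2\right)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\bpi}{\bar{\pi}}
\newcommand{\Trow}{T_{\rm row}}
\newcommand{\Tcol}{T_{\rm col}}

\begin{document}

\begin{abstract}
We determine, for every real $n$, the exponential growth rate of the $n$-th
moment of the kernel size of a sparse random matrix over $GF(q)$ with
prescribed row and column connectivities. The connectivity distributions are
only assumed to converge together with their finite means. For $n>0$ the rate
is the largest replica symmetric saddle point value. For $n<0$ it is the
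minimum of an explicit functional of a probability measure on $[0,1]$. In both
cases it depends on $q$ and $n$ only through $q^n$, and not on the non-zero
entries. Replica symmetry can fail for negative $n$. For square matrices in
which a small fraction of the rows and the same fraction of the columns have
four non-zero entries, and the others have two, the optimal saddle point has a
continuous part once $n$ is sufficiently negative. No finite number of steps of
symmetry breaking is then exact. For bounded connectivities we also prove a
full large deviation principle for the rank, which counts the matrices of each
rank to exponential accuracy.
\end{abstract}

\title{All real moments of the kernel size of sparse random matrices over
$GF(q)$: exact growth rates and replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The kernel of a sparse matrix over a finite field is the code book of a
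low-density parity-check (LDPC) code, and its size $\Omega$ fixes the rate of
the code. Alamino and Saad~\cite{AS} studied $\Omega$ for random $M\times N$
matrices with a given connectivity profile. They evaluated $\avg{\Omega^n}$
with a replica symmetric ansatz and continued the result to $n=0$. They
observed that the law of the non-zero entries drops out, argued from gauge
invariance that replica symmetry is exact, and conjectured that the typical
kernel density is $1-M/N$ when $M\le N$.

The typical value is now understood. Lelarge~\cite{Lelarge} found profiles that
violate the conjecture. He bounded the rank by the matching number of the
support, which had been computed in~\cite{BLS}. Coja-Oghlan, Erg\"ur, Gao,
Hetterich and Rolvien~\cite{CEGHR} proved that this bound is asymptotically
sharp over every field, for exchangeable entries and connectivities with a
finite moment of order greater than two. A condition for full rank was given
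in~\cite{Full}. Entries chosen after seeing the support were considered
in~\cite{Note}, for independent columns of fixed weight.

These results concern typical matrices, and so only the derivative of
$\ln\avg{\Omega^n}$ at $n=0$. The replica method deals with the whole function
of $n$, which is governed by exponentially rare matrices. Non-rigorous cavity
calculations of such functions are due to Rivoire~\cite{Rivoire} and, for LDPC
codes, to Mora and Rivoire~\cite{MR}. Talagrand~\cite{Talagrand} treated the
analogous question for the fully connected Sherrington--Kirkpatrick model. For
local parameters of sparse graphs, the work of Bordenave and Caputo~\cite{BC}
gives an abstract variational formula over laws of infinite trees. To our
knowledge, neither the real moments of $\Omega$ nor the large deviations of the
rank have been determined for a general profile.

Here we obtain the growth rate of $\avg{\Omega^n}$ for all real $n$ and all
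profiles with finite mean. For $n>0$ we prove that the replica symmetric
solution is exact, and we give the rule that selects the saddle point. For
$n<0$ we prove a variational formula over probability measures on $[0,1]$. We
then exhibit a simple family of profiles for which the optimal saddle point has
a continuous part at sufficiently negative $n$. For bounded connectivities the
formula at negative $n$ yields the complete rate function of the rank.

Section~\ref{sec:key} defines the ensemble. Section~\ref{sec:map} reduces the
rank to a dimer problem, with an error probability small enough for the study
of rare matrices. The moments are given in section~\ref{sec:kernel} and the
number of matrices of given rank in section~\ref{sec:number}.
Section~\ref{sec:concl} discusses the results, and the appendices contain the
proofs.

\section{Key Concepts}
\label{sec:key}

\subsection{Sparse Matrices}

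For a matrix $A$ with $N$ columns, let $r(A)$ be its rank and $d(A)=N-r(A)$ the
dimension of its kernel. Over $GF(q)$ the kernel has $\Omega=q^{d(A)}$
elements. The \emph{support} of $A$ is the bipartite graph $G$ that joins row
$i$ to column $j$ when $A_{ij}\ne0$.

We prescribe the connectivities, or degrees, $K_1,\dots,K_M$ of the rows and
$C_1,\dots,C_N$ of the columns, with $\Lambda=\sum_iK_i=\sum_jC_j$. Let $M_K$
count the rows of degree $K$ and $N_C$ the columns of degree $C$. Throughout
the paper we assume that, as $N\to\infty$,
\begin{equation}\label{eq:profile}
 \sum_{C\ge0}(1+C)\Big|\frac{N_C}N-p_C\Big|
 +\sum_{K\ge0}(1+K)\Big|\frac{M_K}N-\rho_K\Big|\to0 ,
\end{equation}
where $\lambda=\sum_K\rho_K<\infty$ and
$c=\sum_CCp_C=\sum_KK\rho_K\in(0,\infty)$. We call $(p,\rho)$ the
\emph{profile}. Zipf profiles with any exponent above two are allowed.

The support $G$ is uniform among the simple graphs with the prescribed degrees.
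The non-zero entries may be chosen in either of two ways.
\begin{enumerate}
\item[(E1)] The field is arbitrary and may depend on $N$. On the edges of $G$
 we set $A_{ij}=W_{ij}$, where $W$ is an array of non-zero elements that is
 deterministic or independent of $G$.
\item[(E2)] The field is $GF(q)$ with $\ln q=o(\ln N)$, and the non-zero
 entries are arbitrary functions of $G$.
\end{enumerate}

\subsection{Replicas and Rare Matrices}

Averages are denoted by $\avg{\cdot}$. We shall show that
\begin{equation}\label{eq:psi}
 \psi(\theta)=\lim_{N\to\infty}\frac1N\ln\avg{e^{\theta r(A)}}
\end{equation}
exists for every real $\theta$. Over a fixed field $GF(q)$, this gives
\begin{equation}\label{eq:moments}
 \lim_{N\to\infty}\frac1N\ln\avg{\Omega^n}=\ln t+\psi(\theta),
 \qquad t=q^n=e^{-\theta}.
\end{equation}
A positive replica number corresponds to $\theta<0$ and probes matrices of
unusually low rank. A negative one corresponds to $\theta>0$ and probes
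matrices of unusually high rank.

\section{Mapping Sparse Matrices into Dimer Systems}
\label{sec:map}

A matching, or dimer configuration, is a set of disjoint edges. Let $m(G)$ be
the largest size of a matching in $G$. Expanding the minors of $A$ shows that
$r(A)\le m(G)$. To study moments we need the reverse inequality, up to $o(N)$,
outside an event of superexponentially small probability.

\begin{theorem}\label{th:rank}
Assume \eqref{eq:profile} and either (E1) or (E2). For every $\varepsilon>0$,
\[
 \Pr\big[m(G)-r(A)\ge\varepsilon N\big]\le e^{-(\varepsilon-o(1))N\ln N}.
\]
\end{theorem}

The proof is a short counting argument, given in appendix~\ref{app:rank}. It
follows that $r(A)$ may be replaced by $m(G)$ in~\eqref{eq:psi}. The
independence from the entries noticed in~\cite{AS} therefore holds at every
replica number.

\section{Moments of the Kernel Size}
\label{sec:kernel}

Fix $\theta$. For non-zero finite positive measures on $[0,1]$, define
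\begin{equation}
 f_K(\pi_1,\dots,\pi_K)=\int e^{\theta\max(x_1,\dots,x_K)}
 \prod_{l=1}^K\pi_l(dx_l),\qquad f_K(\pi)=f_K(\pi,\dots,\pi),
\end{equation}
where an empty maximum is zero. For $K\ge1$, define the measure $T_K\pi$ by
\begin{equation}
 \int g\,d(T_K\pi)=\frac1{f_K(\pi)}\int e^{\theta u}g(1-u)
 \prod_{l=1}^{K-1}\pi(dx_l),\qquad u=\max(x_1,\dots,x_{K-1}).
\end{equation}
Put $\Trow=\sum_K(K\rho_K/c)T_K$ and $\Tcol=\sum_C(Cp_C/c)T_C$. For a
probability measure $\pi$, set
\begin{equation}\label{eq:P}
 \hpi=\Trow\pi,\qquad
 \cP_\theta(\pi)=\sum_K\rho_K\ln f_K(\pi)+\sum_Cp_C\ln f_C(\hpi).
\end{equation}
The measure $\hpi$ is not normalized. We call $\pi$ a \emph{saddle point} if
\begin{equation}\label{eq:saddle}
 \pi=\Tcol\hpi .
\end{equation}
We call it \emph{replica symmetric} if it is supported on $\{0,1\}$. We say
that it has \emph{finitely many steps} of symmetry breaking if its support is
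finite.

The names come from the following picture, which the proofs do not use. A
coordinate of a random kernel vector is either frozen to zero or uniform. The
field $x$ is the fraction of replicas in which a coordinate is unfrozen, and
these sets of replicas are nested. A new row is then satisfied in all replicas
with probability $q^{-n\max_lx_l}=e^{\theta\max_lx_l}$. The replicas are
treated alike exactly when $x\in\{0,1\}$. Other values split them into
inequivalent groups, as in the vector symmetry breaking of~\cite{DM}.

On replica symmetric measures the problem reduces to the function
\begin{equation}\label{eq:F}
\begin{split}
 F_t(\alpha,\beta)={}&\sum_K\rho_K\ln\big[1+(t-1)\alpha^K\big]
 +\sum_Cp_C\ln\big[1+(t-1)\beta^C\big]-\lambda\ln t\\
 &-c\ln\big[1-(1-t^{-1})(1-\alpha)(1-\beta)\big].
\end{split}
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:profile} and either (E1) or (E2). The limit \eqref{eq:psi}
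exists for every real $\theta$ and depends only on the profile.
\begin{enumerate}
\item[(a)] For $\theta<0$, $\psi(\theta)$ is the maximum of $\cP_\theta$ over
 all saddle points, and it is attained at a replica symmetric one. With
 $t=e^{-\theta}$,
 \begin{equation}\label{eq:RS}
  \ln t+\psi(\theta)=\max\big\{F_t(\alpha,\beta):
  (\alpha,\beta)\in[0,1]^2,\ \nabla F_t(\alpha,\beta)=0\big\}.
 \end{equation}
\item[(b)] For $\theta>0$,
 \begin{equation}\label{eq:RSB}
  \psi(\theta)=\min_\pi\cP_\theta(\pi).
 \end{equation}
 The minimum is over all probability measures on $[0,1]$, and it is attained at
 a saddle point.
\item[(c)] The function $\psi$ is differentiable at every $\theta\ge0$. With
 $P(x)=\sum_Cp_Cx^C$ and $R(x)=\sum_K\rho_Kx^K$, we have
 $\psi'(0)=1-\max_{[0,1]}\Phi$, where
 \[
  \Phi(\alpha)=P\big(1-R'(\alpha)/c\big)-\lambda+R(\alpha)+(1-\alpha)R'(\alpha).
 \]
\end{enumerate}
\end{theorem}

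The proof is in appendix~\ref{app:saddle}. Part~(c) recovers the typical rank
found in~\cite{CEGHR}. When all degrees are at least two, the paramagnetic and
ferromagnetic solutions of~\cite{AS} are $(\alpha,\beta)=(0,1)$ and $(1,0)$,
with values $(1-\lambda)\ln t$ and $0$. Part~(a) shows that they must compete
with every other stationary point of $F_t$. With this rule, the replica
symmetric calculation is exact for all $n>0$ and has the correct limit as
$n\downarrow0$.

For $n<0$ the larger space of measures in~\eqref{eq:RSB} is really needed.

\begin{theorem}\label{th:rsb}
Let $p_2=\rho_2=1-\gamma$ and $p_4=\rho_4=\gamma$, with $0<\gamma\le1/13$.
There is a $\theta_0>0$, depending on $\gamma$, with the following property.
For $\theta>\theta_0$, every saddle point that attains the minimum
in~\eqref{eq:RSB} gives positive mass to $(0,1)$ and has no atom in $(0,1)$. In
particular, $\cP_\theta(\pi)>\psi(\theta)$ for every saddle point $\pi$ with
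finitely many steps.
\end{theorem}

The proof is in appendix~\ref{app:rsb}. The gauge identity of~\cite{AS}, which
equates the laws of the overlap and the magnetization, holds for each
individual matrix. Theorem~\ref{th:rsb} shows that it does not force a replica
symmetric saddle point at negative $n$.

\section{Number of Matrices of Given Rank}
\label{sec:number}

Fix $q$ and take independent uniform non-zero entries. Then $A$ is uniform
among all matrices with the prescribed degrees. By Lemma~\ref{lem:simple}
below, their number is
\[
 N_A=e^{o(N)}\,\frac{(q-1)^\Lambda\,\Lambda!}{\prod_iK_i!\prod_jC_j!},
\]
in agreement with~\cite{AS}. Counting the matrices of a given rank thus amounts
to finding the probability of that rank. High ranks are described by
\begin{equation}
 I_+(x)=\sup_{\theta\ge0}\,[\theta x-\psi(\theta)],\qquad
 x_*=\lim_{\theta\to\infty}\psi'(\theta).
\end{equation}
We shall also use $I_+$ for profiles with $\sum_Cp_C\ne1$. For these, $\psi$ is
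extended homogeneously with degree one, and $\psi=0$ if $c=0$.

For low ranks a Legendre transform would give only the convex hull of the rate
function, so we decompose the matrix instead. For a set $S$ of columns, let
$\partial S$ be the set of adjacent rows. Call $S$ a \emph{stopping set} if
every row of $\partial S$ has at least two edges into $S$. Its \emph{first
part} is the graph between $S$ and $\partial S$. Its \emph{second part} is the
graph between the remaining columns and the remaining rows.

A \emph{split} $\tau$ records the statistics of this decomposition. It consists
of non-negative densities
\begin{itemize}
\item $a_C$, of columns of degree $C$ in $S$;
\item $b_{C,j}$ for $0\le j\le C$, of other columns of degree $C$ with $j$ edges
 in the second part;
\item $\hat a_K$, of rows of degree $K$ outside $\partial S$;
\item $\hat b_{K,j}$ for $2\le j\le K$, of rows of degree $K$ with $j$ edges
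 into $S$.
\end{itemize}
They are required to satisfy $a_C+\sum_jb_{C,j}=p_C$,
$\hat a_K+\sum_j\hat b_{K,j}=\rho_K$ and
\[
 c_1\equiv\sum_CCa_C=\sum_{K,j}j\,\hat b_{K,j},\qquad
 c_2\equiv\sum_KK\hat a_K=\sum_{C,j}j\,b_{C,j}.
\]
Put $c_0=c-c_1-c_2$, $x_1=\sum\hat b_{K,j}$ and $x_2=\sum b_{C,j}$. The split
determines the profiles of its two parts, and we write $I_+^{(1)}$ and
$I_+^{(2)}$ for their functions $I_+$. Its entropy is
\begin{gather*}
 \Sigma(\tau)=\mathcal H(p,a,b)+\mathcal H(\rho,\hat a,\hat b)
   +\sum_{i=0}^2c_i\ln\frac{c_i}c,\\
 \mathcal H(p,a,b)=-\sum_Ca_C\ln\frac{a_C}{p_C}
   -\sum_{C,j}b_{C,j}\ln\frac{b_{C,j}}{\binom Cj p_C}.
\end{gather*}

\begin{theorem}\label{th:ldp}
Assume \eqref{eq:profile} and either (E1) or (E2).
\begin{enumerate}
\item[(a)] For every $x\ne x_*$, $\ N^{-1}\ln\Pr[r(A)\ge xN]\to-I_+(x)$.
\item[(b)] If the degrees are bounded uniformly in $N$, then $r(A)/N$ satisfies
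 a large deviation principle with speed $N$ and rate function
 \begin{equation}\label{eq:I}
  I(x)=\min_{\tau:\ x_1+x_2=x}
  \Big[I_+^{(1)}(x_1)+I_+^{(2)}(x_2)-\Sigma(\tau)\Big],
 \end{equation}
 where the minimum of an empty set is $+\infty$.
\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:number}.

\section{Conclusions}
\label{sec:concl}

For every profile with finite mean, the growth rate of $\avg{\Omega^n}$ is now
known on the whole real line. The field and the replica number enter only
through $q^n$, and the entries do not enter at all. Replica symmetry is exact
for $n>0$. For $n<0$ it can be broken continuously, even though the rank is
computable by Gaussian elimination. For bounded degrees, the negative moments
of the two parts of a split determine how many matrices have each rank, to
exponential accuracy.

We have not classified the pairs of profile and $n<0$ for which replica
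symmetry holds. Nor have we treated profiles with infinite mean. Our estimates
identify the rank up to $o(N)$, so they do not separate exactly full rank from
nearly full rank.

\appendix

\section{Proof that the Rank Is Close to the Matching Number}
\label{app:rank}

In the \emph{configuration model}, each vertex has as many sockets as its
degree, and the $\Lambda$ row sockets are paired uniformly with the $\Lambda$
column sockets. Conditioning on the absence of parallel edges gives our
ensemble. A \emph{switch} exchanges the column ends of two edges, and changes
$m$ by at most two. The first lemma is a switching argument in the style
of~\cite{McKay}.

\begin{lemma}\label{lem:simple}
Let $\omega>0$ be a function of the pairing that changes by at most a constant
factor $a$ under a switch. Then
$\avg{\omega\,1_{\rm simple}}\ge e^{-o(N)}\avg{\omega}$ in the configuration
model. In particular, the graph is simple with probability $e^{-o(N)}$.
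\end{lemma}

\begin{pf}
By~\eqref{eq:profile}, the maximum degree $\Delta$ is $o(N)$, and the sum $h$
of the $\Delta$ largest degrees is also $o(N)$. Let $Z_k$ be the total weight
of the pairings with exactly $\Lambda-k$ adjacent pairs of vertices.

Take such a pairing with $k\ge1$. Choose an edge $(i,v)$ that has a parallel
edge, in at least $k$ ways. Choose an edge $(i',v')$ with $i'$ not adjacent to
$v$ and $v'$ not adjacent to $i$, in at least $\Lambda-2h$ ways. Switching them
lowers $k$ by one or two. Since $i$ and $v$ stay adjacent, each resulting
pairing arises in at most $\Lambda h$ ways. Hence
$kZ_k\le2ah(Z_{k-1}+Z_{k-2})$ for large $N$. The polynomial
$Z(s)=\sum_kZ_ks^k$ therefore satisfies $Z'\le4ahZ$ on $[0,1]$, and so
$Z(1)\le e^{4ah}Z(0)$.
\end{pf}

\begin{lemma}\label{lem:couple}
Two configuration models can be coupled so that their matching numbers differ
by $O\big(\sum_CC|N_C-N_C'|+\sum_KK|M_K-M_K'|\big)$.
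\end{lemma}

\begin{pf}
Identify as many vertices of equal degree as possible, and number their sockets
first, in the same way in both models. The pairings are then uniform
permutations. Obtain the shorter one from the longer one by deleting the extra
points from its cycles. The graphs differ in the stated number of edges.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:rank}]
By Lemma~\ref{lem:simple} we may use the configuration model. Let each edge
carry a non-zero entry that is a fixed function of its two sockets, and add the
entries of parallel edges. This covers (E1). It also covers (E2), after a union
bound over the $(q-1)^\Lambda=e^{o(N\ln N)}$ assignments of entries to the row
sockets.

Put $\delta=1/\ln N$, and let $A_S$ be the submatrix formed by the columns in
$S$. At most $\delta\Lambda$ columns have degree above $1/\delta$. Among the
sets $S$ that avoid them, choose one that maximizes $d(A_S)-\delta|S|$. Then
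$d(A)\le d(A_S)+\delta(N+\Lambda)$. Since $|S|-|\partial S|\le N-m(G)$, we get
\begin{equation}\label{eq:redundant}
 m(G)-r(A)\le\delta(N+\Lambda)+|\partial S|-r(A_S).
\end{equation}

For $v\in S$, let $\xi_v$ be the $v$-th coordinate functional on $\ker A_S$.
For every $U\subseteq S$, maximality gives
\begin{equation}\label{eq:dense}
 \dim\operatorname{span}\{\xi_v:v\in U\}=d(A_S)-d(A_{S\setminus U})\ge\delta|U|.
\end{equation}

Suppose that $m(G)-r(A)\ge\varepsilon N$, and put
$k=\lceil\varepsilon N-\delta(N+\Lambda)\rceil$. By~\eqref{eq:redundant}, some
$k$ rows of $\partial S$ can be deleted together without changing $\ker A_S$.
In each of them, mark one socket that is paired into $S$. There are at most
$2^{N+\Lambda}$ choices of $S$ and the marked sockets.

Fix such a choice and reveal the partners of all unmarked row sockets. This
determines what $\ker A_S$ must be. The $k!$ ways to pair the marked sockets
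are equally likely. A marked row of degree $K$ vanishes on $\ker A_S$. Hence
the column $v$ at its marked socket has $\xi_v$ in the span of fewer than $K$
known functionals. By~\eqref{eq:dense} there are at most $K/\delta$ such
columns, with at most $K/\delta^2$ sockets in total. The product of the degrees
of the marked rows is at most $2^\Lambda$. The probability in question is
therefore at most
\[
 2^{N+2\Lambda}\,\delta^{-2k}/k!=e^{-(\varepsilon-o(1))N\ln N}.
\]
\end{pf}

\section{Saddle Point Equations}
\label{app:saddle}

Here we prove Theorem~\ref{th:main}. By Theorem~\ref{th:rank} and
Lemma~\ref{lem:simple}, it suffices to treat $m(G)$ in the configuration model.
Fix $\theta\ne0$. One bound comes from an interpolation in the spirit
of~\cite{Guerra,FL}, and the other from the increment scheme of~\cite{ASS}.

Write $\pair{\pi}{\pi'}=\iint e^{\theta(x+y-1)_+}\pi(dx)\pi'(dy)$. Since
$u+(x-u)_+=\max(x,u)$, we have
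\begin{equation}\label{eq:dual}
 \pair{\pi'}{T_K\pi}=\frac{f_K(\pi',\pi,\dots,\pi)}{f_K(\pi)},\qquad
 \pair{\pi}{T_K\pi}=1 .
\end{equation}
For a probability measure $\pi$, both $f_K(\pi)$ and the mass of $T_K\pi$ lie
in $[e^{-|\theta|},e^{|\theta|}]$. Also $T_K(a\pi)=a^{-1}T_K\pi$ for $a>0$. It
follows that $\cP_\theta(\pi)$ and $\Tcol\hpi$ are jointly continuous in $\pi$
and the profile, for the weak topology and the norm in~\eqref{eq:profile}. For
fixed $\pi$, the measure $\Tcol\hpi$ is also continuous in the profile in the
total variation norm $\|\cdot\|$.

Until the last subsection we assume that the list of degrees consists of $B$
copies of a fixed \emph{block}. A block has $Lp_C$ columns of degree $C$,
$L\rho_K$ rows of degree $K$, maximum degree $\Delta$, and $\ell=cL$ sockets on
each side. The pairing is still uniform on all sockets, and $N=BL$. Limits are
taken as $B\to\infty$, and constants may depend on the block and on $\theta$.
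Put $J=\lfloor B^{1/2}\rfloor$ and $z=\ln B$.

\subsection{Cavity Fields}

Consider graphs $H$ whose columns have at most $\Delta$ sockets, and in which
at least $J/2$ column sockets are \emph{open}, that is, unpaired. Each edge has
a value in $[0,1]$, which is $1$ unless stated otherwise. Let $Z(H)$ be the sum
over all matchings of $z$ raised to their total value. We use two energies:
\[
 E(H)=\frac{\ln Z(H)}{\ln(1+z)}\quad\text{(soft)},\qquad
 E(H)=m(H)\quad\text{(hard)}.
\]
The hard energy is used only when all values are $1$. In that case the two
differ by $o(B)$ on graphs with $O(B)$ edges. Adding an edge raises either
energy by an amount in $[0,1]$.

A \emph{unit row} is a row of degree one. The \emph{field} $x_\sigma$ of an
open socket $\sigma$ is the increase in energy when a unit row is attached
there. Let $\pi_H$ be the empirical law of the fields of the open sockets.

A \emph{gadget} $\Gamma$ is a bounded graph of new rows and columns, with $k$
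further row sockets. These are attached to distinct, uniformly random open
sockets $\sigma_1,\dots,\sigma_k$ of $H$. Regard the $\sigma_i$ as distinct
leaves, and lower the value of the edge at $\sigma_i$ by $1-x_{\sigma_i}$. Let
$V_\Gamma$ be the largest total value of a matching of the resulting small
graph. The property we need is
\begin{equation}\label{eq:factor}
 E(H+\Gamma)-E(H)-V_\Gamma\to0\quad\text{in probability}.
\end{equation}

\begin{lemma}\label{lem:factor}
(i) For the soft energy, \eqref{eq:factor} holds uniformly in $H$ and in the
edge values.

(ii) For the hard energy, attaching unit rows at $\sigma_1,\dots,\sigma_k$
raises $E$ by at most $\sum_ix_{\sigma_i}$. Call the sockets
\emph{independent} if equality holds. This property passes to subsets, and it
implies $E(H+\Gamma)-E(H)=V_\Gamma$.
\end{lemma}

\begin{pf}
(i) The Gibbs probability that a column $v$ is unmatched is
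$u_H(v)=Z(H-v)/Z(H)\ge1/(1+\Delta z)$. We claim that
\begin{equation}\label{eq:l1}
 \sum_{w\ne v}|u_{H-v}(w)-u_H(w)|\le1 .
\end{equation}
This follows from the alternating path argument of~\cite{HL}. Draw independent
Gibbs matchings of $H$ and $H-v$. The component of $v$ in their union is a path
starting at $v$, possibly trivial. Given the path, both matchings have the same
law off the path, and both cover its interior. Only the far end of the path
contributes to the sum, which proves~\eqref{eq:l1}.

Iterating~\eqref{eq:l1}, we see that deleting boundedly many columns changes
$u$ at the column of a random open socket by $O(1/J)$ on average. The relative
change is $O(z/J)=o(1)$. With high probability the columns of the $\sigma_i$
are therefore distinct, and every subset $U$ of them satisfies
\[
 Z(H-U)/Z(H)=(1+o(1))\prod_{v\in U}u_H(v).
\]
If $\sigma$ belongs to $v$, then $(1+z)^{x_\sigma}=1+zu_H(v)$ and
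$zu_H(v)\ge1/(1+\Delta)$. So $u_H(v)$ is within a constant factor of
$z^{x_\sigma-1}$. Summing over the matchings of the new edges shows that
$Z(H+\Gamma)/Z(H)$ is within a constant factor of $z^{V_\Gamma}$.

(ii) The matching number is the rank of the matrix with independent
indeterminates on the edges. So $x_\sigma=1$ if the coordinate functional of
the column of $\sigma$ is non-zero on the kernel of this matrix, and
$x_\sigma=0$ otherwise. The unit rows raise the rank by the dimension of the
span of these functionals. Independence thus means that the non-zero ones are
linearly independent. In that case the gadget raises the rank by its own
generic rank after deleting the edges at sockets with $x_\sigma=0$. This rank
is $V_\Gamma$.
\end{pf}

The fields at boundedly many random open sockets are, up to $O(1/J)$ in total
variation, independent samples from $\pi_H$. Moreover, if~\eqref{eq:factor}
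holds both for $\Gamma$ and for $\Gamma$ with one more unit row, then
\begin{equation}\label{eq:stable}
 \pi_{H+\Gamma}-\pi_H\to0\quad\text{weakly, in probability}.
\end{equation}

\subsection{Interpolation}

Write $\psi_N=N^{-1}\ln\avg{e^{\theta m(G)}}$.

\begin{lemma}\label{lem:interp}
Let $\pi$ be a probability measure on $[0,1]$. If $\theta>0$, then
$\limsup\psi_N\le\cP_\theta(\pi)$. If $\theta<0$, then
$\liminf\psi_N\ge\cP_\theta(\pi)-c\,\kappa_\theta\|\Tcol\hpi-\pi\|$, where
$\kappa_\theta$ depends only on $\theta$.
\end{lemma}

\begin{pf}
Use the soft energy and delete $J$ blocks of rows. This changes $\psi_N$ by
$o(1)$. Now replace the remaining rows one at a time. A row of degree $K$ is
replaced by a factor $f_K(\pi)$ and $K$ unit rows, whose edge values are each
integrated against $T_K\pi$.

Condition on the graph $H$ without the row being replaced. By
Lemma~\ref{lem:factor}(i), the row multiplies $e^{\theta E}$ on average by
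$f_K(\pi_H)+o(1)$. Its replacement multiplies it by $f_K(\pi)w^K+o(1)$, where
$w=\pair{\pi_H}{T_K\pi}$.

For probability measures with distribution functions $\alpha_l$, we have
\[
 f_K(\pi_1,\dots,\pi_K)=e^\theta-\theta\int_0^1e^{\theta u}\prod_l\alpha_l(u)\,du .
\]
If $\theta<0$, H\"older's inequality and~\eqref{eq:dual} give
$f_K(\pi_H)\ge f_K(\pi)w^K$. If $\theta>0$, then $f_K$ is concave on
probability measures, so
\[
 f_K(\pi_H)\le f_K(\pi)[1+K(w-1)]\le f_K(\pi)w^K.
\]
Up to a total factor $e^{o(N)}$, the replacements therefore raise the average
when $\theta>0$ and lower it when $\theta<0$.

The final graph is a union of stars, and the energy of a star is its largest
edge value up to $o(1)$. Restoring the replacements of the $J$ deleted blocks
costs $e^{o(N)}$. The final average is thus
$e^{o(N)}Y(\mathbf n_0)\prod_Kf_K(\pi)^{N\rho_K}$, where
\[
 Y(\mathbf n)=\Big\langle\prod_vf_{C_v}
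 \big(T_{K(v,1)}\pi,\dots,T_{K(v,C_v)}\pi\big)\Big\rangle .
\]
Here the types $K(v,i)$ of the column sockets are arranged uniformly with
counts $\mathbf n$, and $\mathbf n_0=(NK\rho_K)_K$. Changing one type changes
the product by a factor of at most $e^{3|\theta|}$. Hence $\ln Y$ is
$3|\theta|$-Lipschitz in the $\ell^1$ norm.

If the types are instead independent with law $K\rho_K/c$, multilinearity gives
\begin{equation}\label{eq:iid}
 \sum_{\mathbf n}\Pr[\mathbf n]\,Y(\mathbf n)=\prod_Cf_C(\hpi)^{Np_C}.
\end{equation}
Since $\Pr[\mathbf n_0]=e^{-o(N)}$, this proves the claim for $\theta>0$.

For $\theta<0$, reweight the independent types by the product in $Y$. The
columns remain independent. By~\eqref{eq:dual}, the mean number of sockets of
type $K$ becomes
\[
 NK\rho_K\pair{\Tcol\hpi}{T_K\pi}
 =NK\rho_K\big[1+\pair{\Tcol\hpi-\pi}{T_K\pi}\big].
\]
By the law of large numbers, at least half of the sum in~\eqref{eq:iid} comes
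from counts within distance $Nce^{2|\theta|}\|\Tcol\hpi-\pi\|+o(N)$ of
$\mathbf n_0$. For one of these counts, $Y(\mathbf n)$ is at least half of the
right side. The Lipschitz bound completes the proof.
\end{pf}

\subsection{Adding a Block}

\begin{lemma}\label{lem:ass}
If $\theta>0$, there is a saddle point $\pi$ with
$\liminf\psi_N\ge\cP_\theta(\pi)$. If $\theta<0$, there is a replica symmetric
saddle point $\pi$ with $\limsup\psi_N\le\cP_\theta(\pi)$.
\end{lemma}

\begin{pf}
Let $B^{3/4}\le b\le B$. The graph $G_{b,j}$ has $b$ blocks of columns, $b-J$
blocks of rows and $j$ additional unit rows. Its row sockets are mapped to the
column sockets by a uniform injection. The graph $H=H_{b,j}$ is defined in the
same way, with $\ell$ fewer blocks of rows. Its \emph{tilted law} has density
proportional to $e^{\theta E(H)}$.

\emph{Step 1: factorization under the tilted law.} For $\theta>0$ we use the
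soft energy and $j=0$, and call every pair $(b,0)$ good.

For $\theta<0$ we use the hard energy and $0\le j<J'=\lfloor B^{1/4}\rfloor$.
We need a version of the pinning argument of~\cite{CEGHR} that holds under the
tilt. Fix $k$ larger than the number of sockets of every gadget below. Let
$\eta_j$ be the probability that $k$ random open sockets are not independent,
when $H_{b,j}$ has the tilted law. Put $a_j=\ln\avg{e^{\theta m(H_{b,j})}}$,
and write $\avg{\cdot}_j$ for the tilted average. Since $\theta<0$,
Lemma~\ref{lem:factor}(ii) gives
\[
 e^{a_{j+1}-a_j}=\avg{f_1(\pi_H)}_j,\qquad
 e^{a_{j+k}-a_j}\ge\avg{f_1(\pi_H)^k}_j+\chi\eta_j-O(1/J),
\]
where $\chi=e^{\theta k}(e^{-\theta}-1)>0$. Both exponentials lie in
$[e^{\theta k},1]$, so Jensen's inequality yields
\[
 \chi\eta_j\le(a_{j+k}-a_j)-k(a_{j+1}-a_j)+O(1/J).
\]
Because $|a_{j+1}-a_j|\le|\theta|$, the sum of the right side over $j<J'$
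telescopes to $O(1)$. Call $(b,j)$ good if $\eta_j\le J'^{-1/2}$. For each $b$,
all but $O(J'^{1/2})$ values of $j$ are good.

For either sign of $\theta$, properties~\eqref{eq:factor}
and~\eqref{eq:stable} now hold under the tilted law along any sequence of good
pairs. Take such a sequence. By compactness, pass to a subsequence along which
the tilted law of $\pi_H$ converges to some $Q$.

\emph{Step 2: the increment.} The graph $G_{b,j}$ is $H$ with $\ell$ blocks of
rows attached. Hence
\begin{equation}\label{eq:inc1}
 \frac{\avg{e^{\theta E(G_{b,j})}}}{\avg{e^{\theta E(H)}}}\to\int\mathcal R\,dQ,
 \qquad \mathcal R(\pi)=\prod_Kf_K(\pi)^{\ell L\rho_K}.
\end{equation}

In $G_{b+1,j}$, reveal the partners of the $\ell$ sockets of the last block of
columns. Whatever the outcome, the graph can be coupled with $H$ so that they
differ in $O(1)$ edges. Outcomes of total probability $o(1)$ may therefore be
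ignored. With probability $1-o(1)$ these sockets are paired with distinct rows
of the blocks. The degrees of those rows are asymptotically independent with
law $K\rho_K/c$. After relabeling rows of equal degree, they lie in the last
$\ell+1$ blocks. Then $G_{b+1,j}$ is $H$ plus a gadget, made of $\ell+1$ blocks
of rows and one block of columns.

Consider a new column whose rows have degrees $K_1,\dots,K_C$. Let $u_i$ be the
largest field at the other $K_i-1$ sockets of the $i$-th row. This component
contributes $\sum_iu_i+\max_i(1-u_i)$ to $V_\Gamma$. When $\pi_H=\pi$, its
average weight is
\[
 f_C(T_{K_1}\pi,\dots,T_{K_C}\pi)\prod_if_{K_i}(\pi).
\]
So every new row contributes $f_K(\pi)$, whether or not it meets a new column.
After averaging over the $K_i$, every new column contributes $f_C(\hpi)$.
Therefore
\begin{equation}\label{eq:inc2}
 \frac{\avg{e^{\theta E(G_{b+1,j})}}}{\avg{e^{\theta E(H)}}}
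 \to\int\mathcal R\,e^{L\cP_\theta}\,dQ .
\end{equation}

\emph{Step 3: $Q$ is supported on saddle points.} Write $G=G_{b+1,j}$. Let
$\phi$ be a continuous function of a probability measure, and let $g$ be
continuous on $[0,1]$. Insert the factor $\phi(\pi_G)\int g\,d\pi_G$ into the
numerator of~\eqref{eq:inc2}. By~\eqref{eq:stable}, this inserts
$\phi(\pi)\int g\,d\pi$ into the limit.

We compute the same limit in a second way. The number of open sockets is
deterministic, and all column sockets are equally likely to be open. So the new
numerator equals
\[
 \avg{e^{\theta E(G)}\phi(\pi_G)\,g(x_\sigma)\ \Big|\ \sigma\text{ is open}},
\]
averaged over the sockets $\sigma$ of the last block. Repeat Step~2 under this
conditioning. If the column of $\sigma$ has degree $C$, it meets $C-1$ rows.
Applying~\eqref{eq:factor} with and without a unit row at $\sigma$ gives
$x_\sigma=1-\max_{i<C}(1-u_i)+o(1)$. The factor $f_C(\hpi)$ of that column is
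thus replaced by $f_C(\hpi)\int g\,d(T_C\hpi)$. Averaging over $\sigma$ and
comparing the two computations, we obtain
\[
 \int\mathcal R\,e^{L\cP_\theta}\,\phi(\pi)
 \Big[\int g\,d(\pi-\Tcol\hpi)\Big]dQ(\pi)=0 .
\]
Since $\phi$ and $g$ are arbitrary, \eqref{eq:saddle} holds $Q$-almost surely.
For the hard energy, $\pi$ is also supported on $\{0,1\}$.

\emph{Step 4: summation.} Let $\mathcal S$ be the set of saddle points if
$\theta>0$, and the set of replica symmetric ones if $\theta<0$. It is compact,
and it is non-empty by Step~3. By~\eqref{eq:inc1} and~\eqref{eq:inc2},
uniformly over good pairs,
\[
 L\min_{\mathcal S}\cP_\theta-o(1)\le
 \ln\frac{\avg{e^{\theta E(G_{b+1,j})}}}{\avg{e^{\theta E(G_{b,j})}}}
 \le L\max_{\mathcal S}\cP_\theta+o(1).
\]
For the other pairs the middle term is $O(1)$. Sum over $b$, and average over
$j$ if $\theta<0$. The initial graph has energy $o(B)$, and $G_{B,j}$ can be
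coupled with the full model so that they differ in $o(B)$ edges. The lemma
follows.
\end{pf}

\subsection{Completion of the Proof}

For repeated blocks, Lemmas~\ref{lem:interp} and~\ref{lem:ass} prove that the
limit exists, together with~(b) and the first sentence of~(a).

For a general sequence satisfying~\eqref{eq:profile}, use its $i$-th member as
a block. Let $\psi^{(i)}$ be the resulting limit and $\pi^{(i)}$ an optimal
saddle point, chosen replica symmetric if $\theta<0$. By
Lemma~\ref{lem:couple}, $\psi$ exists and equals $\lim_i\psi^{(i)}$. By joint
continuity, any limit point $\pi$ of the $\pi^{(i)}$ is a saddle point with
$\cP_\theta(\pi)=\psi(\theta)$, and it is replica symmetric if $\theta<0$. Both
inequalities of Lemma~\ref{lem:interp} also pass to the limit. This proves the
same statements for all profiles.

To obtain~\eqref{eq:RS}, introduce
\begin{equation}\label{eq:B}
 \cB(\pi,\bpi)=\sum_K\rho_K\ln f_K(\pi)+\sum_Cp_C\ln f_C(\bpi)-c\ln\zeta,
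 \qquad\zeta=\pair{\pi}{\bpi}.
\end{equation}
This is invariant under rescaling either measure, and
$\cP_\theta(\pi)=\cB(\pi,\bpi)$ when $\bpi$ is the normalization of $\hpi$.
By~\eqref{eq:dual}, its first variation is
\begin{equation}\label{eq:var}
 c\pair{\delta\pi}{\Trow\pi-\bpi/\zeta}+c\pair{\Tcol\bpi-\pi/\zeta}{\delta\bpi}.
\end{equation}
In terms of probability measures $\pi$ and $\bpi$, the saddle point equations
read
\begin{equation}\label{eq:sym}
 \bpi=\zeta\,\Trow\pi,\qquad\pi=\zeta\,\Tcol\bpi .
\end{equation}
For $\pi=\alpha\delta_0+(1-\alpha)\delta_1$ and
$\bpi=\beta\delta_0+(1-\beta)\delta_1$, direct substitution gives
$\ln t+\cB=F_t(\alpha,\beta)$. The pairing is non-degenerate on signed measures
supported on $\{0,1\}$, because $\theta\ne0$. Together with scale invariance,
this shows that $\nabla F_t=0$ is equivalent to~\eqref{eq:sym}. This
proves~(a).

For~(c), note that $\psi$ is convex. At $\theta>0$ it is touched from above by
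$\theta'\mapsto\cP_{\theta'}(\pi)$, where $\pi$ is a minimizer. This function
is differentiable, since the terms of~\eqref{eq:P} have derivatives
$O(\rho_K)$ and $O((1+C)p_C)$, locally uniformly. Hence $\psi$ is
differentiable at $\theta$.

Azuma's inequality for the pairing gives
$\ln\avg{e^{\theta m}}=\theta\avg m+O(\theta^2N)$, so $\psi$ is also
differentiable at zero. As $\theta\to0$, the measure $\bpi$ tends to its value
at $\theta=0$ in total variation, uniformly in $\pi$. Put
$\alpha(u)=\pi([0,u])$ and $\beta(u)=1-R'(\alpha(u))/c$. At $\theta=0$ we have
$\bpi([0,1-u])=\beta(u)$ for almost every $u$. Expanding~\eqref{eq:B} gives,
uniformly in $\pi$,
\[
 \frac{\cP_\theta(\pi)}\theta\to
 \int_0^1\big[\lambda-R(\alpha)+1-P(\beta)-c(1-\alpha)(1-\beta)\big]du
 =\int_0^1\big[1-\Phi(\alpha(u))\big]du .
\]
The minimum of the last expression over $\pi$ is $1-\max\Phi$. This completes
the proof of Theorem~\ref{th:main}.

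\section{Number of Matrices}
\label{app:number}

Here we prove Theorem~\ref{th:ldp}.

\emph{Part (a).} This is the usual change of measure argument~\cite{DZ}.
Markov's inequality gives the upper bound. It settles $x>x_*$, where
$I_+(x)=\infty$. Differentiability at zero gives $r(A)/N\to\psi'(0)$ in
probability, which settles $x<\psi'(0)$.

If $\psi'(0)\le x<x_*$, take $x'\in(x,x_*)$ and $\theta>0$ with
$\psi'(\theta)=x'$. Under the law tilted by $e^{\theta r(A)}$, differentiability
at $\theta$ gives $r(A)/N\to x'$. So the lower limit is at least $-I_+(x')$.
Now let $x'\downarrow x$, using that the convex function $I_+$ is finite, and
hence continuous, below $x_*$. The same proof applies to $m(G)$ in the
configuration model.

\emph{Part (b).} We first treat $m(G)$ in the configuration model, using the
structure of maximum matchings described in~\cite{DMen}. Let $m_1$ and $m_2$ be
the matching numbers of the two parts of a stopping set $S$. Then
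\begin{equation}\label{eq:cover}
 m_1+m_2\le m(G)\le\min\big(m_1+|S^c|,\ |\partial S|+m_2\big)
 \le|\partial S|+|S^c| .
\end{equation}

Label each edge $1$ or $2$ according to its part, and $0$ if it is in neither.
To count stopping sets with a given split, choose the vertices and the labels
of their sockets. This can be done in
$\exp\{N[\mathcal H(p,a,b)+\mathcal H(\rho,\hat a,\hat b)]+o(N)\}$ ways. If
$\Lambda_i$ sockets on each side have label $i$, the pairing respects the labels
with probability $\Lambda_0!\Lambda_1!\Lambda_2!/\Lambda!$. The expected number
of such stopping sets is therefore $e^{N\Sigma(\tau)+o(N)}$. Given that the
labels are respected, the two parts are independent configuration models.

\emph{Upper bound.} Let $S$ be a smallest set that maximizes
$|S|-|\partial S|$. It is a stopping set, since a column that is the only
neighbor in $S$ of some row could be removed. By K\"onig's theorem,
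$m(G)=|\partial S|+|S^c|$. Then~\eqref{eq:cover} forces $m_1=|\partial S|$ and
$m_2=|S^c|$.

There are polynomially many empirical splits. Along any sequence of them that
converges to $\tau$, Markov's inequality and Theorem~\ref{th:main} show that
the probability of such a stopping set has exponential rate at most
$\Sigma(\tau)-I_+^{(1)}(x_1)-I_+^{(2)}(x_2)$. Compactness gives the upper bound
for closed sets. The bracket in~\eqref{eq:I} is a supremum of continuous
functions of $\tau$. Hence its minimum is attained and $I$ is lower
semicontinuous.

\emph{Lower bound.} Fix a split $\tau$ attaining $I(x)<\infty$. Round its
vertex counts to integers. Add $O(1)$ vertices of degree at most three, of the
permitted kinds, to balance the sockets of each label. By
Lemma~\ref{lem:couple} we may work with the resulting degree sequence.

Call a stopping set \emph{good} if it has this split and satisfies
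$m_1\ge|\partial S|-\varepsilon N$ and $m_2\ge|S^c|-\varepsilon N$. Finiteness
of $I_+^{(i)}(x_i)$ implies that $x_i$ is at most the value $x_*$ of that part.
So part~(a) applies just below $x_i$, the case of a part with $c_i=0$ being
trivial. The expected number of good sets is therefore at least
$e^{-NI(x)-o(N)}$. If a good set exists, then $|m(G)/N-x|\le3\varepsilon$
by~\eqref{eq:cover}. It remains to show that one graph rarely has many good
sets.

Given a good $S$, take maximum matchings of its two parts. Let $D$ consist of
the unmatched rows of $\partial S$ and the unmatched columns of $S^c$, so that
$|D|\le2\varepsilon N$. In $G-D$, the set $S$ is a stopping set and
$\partial S\cup S^c$ is a minimum vertex cover.

For each $D$, fix one maximum matching of $G-D$. Draw an arc $v\to w$ between
columns when a non-matching edge joins $v$ to the row matched with $w$. Every
vertex of a minimum cover is matched to a vertex outside the cover. Hence $S$
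contains all unmatched columns, and no arc leaves $S$. By the stopping
property, every matched column of $S$ receives an arc from $S$. Following arcs
backwards, we see that $S$ is exactly the set reachable from the unmatched
columns and from the strong components inside $S$ that contain a directed
cycle. Distinct such components give vertex-disjoint cycles of $G$, where a
double edge counts as a cycle.

Suppose that $G$ does not have $\varepsilon N$ disjoint cycles. Then each $D$
arises from at most $2^{\varepsilon N}$ good sets. The number of good sets is
thus at most $e^{h(\varepsilon)N}$, where $h(\varepsilon)\to0$ as
$\varepsilon\to0$.

If $G$ has $\varepsilon N$ disjoint cycles, then
$k=\lfloor\varepsilon N/2\rfloor$ of them have length at most a constant
$g=g(\varepsilon)$. There are at most $(\Delta\Lambda)^i$ possible cycles of
length $i$, and any $l$ given socket pairs occur with probability at most
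$(e/\Lambda)^l$. So this event has probability at most
$[\sum_{i\le g}(e\Delta)^i]^k/k!$, which is superexponentially small. There are
only $2^{O(N)}$ sets $S$, so the event contributes negligibly to the
expectation. We conclude that
\[
 \Pr\big[|m(G)/N-x|\le3\varepsilon\big]\ge e^{-N[I(x)+h(\varepsilon)]-o(N)}.
\]
Letting $\varepsilon\to0$ gives the lower bound for open sets.

\emph{Return to matrices.} The upper bound passes to simple graphs because they
have probability $e^{-o(N)}$. For the lower bound, apply Lemma~\ref{lem:simple}
to $\omega=e^{-y|m(G)-xN|}$. For simple graphs it gives
\[
 \Pr\big[|m(G)/N-x|<\varepsilon\big]+e^{-y\varepsilon N}\ge e^{-NI(x)-o(N)},
\]
and we choose $y>I(x)/\varepsilon$. Finally, Theorem~\ref{th:rank} transfers
both bounds to $r(A)$.

\section{Proof of Replica Symmetry Breaking}
\label{app:rsb}

Here we prove Theorem~\ref{th:rsb}. Let $\theta>0$, and let $\pi$ be a saddle
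point that minimizes $\cP_\theta$. Take $\bpi$ and $\zeta$ as
in~\eqref{eq:sym}, and define
\[
 a(s)=\sum_K\frac{K\rho_K}{c}\frac{s^{K-1}}{f_K(\pi)},\qquad
 b(s)=\sum_C\frac{Cp_C}{c}\frac{s^{C-1}}{f_C(\bpi)} .
\]
Put $\epsilon=2\gamma/(1-\gamma)\le1/6$. Every probability measure satisfies
$f_2\le f_4\le2f_2$. Hence
\begin{equation}\label{eq:cubic}
 a(s)\propto s+\epsilon_1s^3,\qquad b(s)\propto s+\epsilon_2s^3,\qquad
 \epsilon/2\le\epsilon_1,\epsilon_2\le\epsilon .
\end{equation}

\subsection{Splitting an Atom}

Suppose that $\pi$ has an atom at $u$, where its distribution function jumps
from $\alpha_0$ to $\alpha_1$. Let the distribution function of $\bpi$ jump
from $\beta_0$ to $\beta_1$ at $1-u$. By~\eqref{eq:sym},
\begin{equation}\label{eq:jumps}
 \beta_1-\beta_0=\zeta e^{\theta u}[a(\alpha_1)-a(\alpha_0)],\qquad
 \alpha_1-\alpha_0=\zeta e^{\theta(1-u)}[b(\beta_1)-b(\beta_0)] .
\end{equation}
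For $s\in[0,1]$, let $\alpha_s$ and $\beta_s$ be the linear interpolations, and
put
\[
 \tilde a(s)=\frac{a(\alpha_s)-a(\alpha_0)}{a(\alpha_1)-a(\alpha_0)},\qquad
 \tilde b(s)=\frac{b(\beta_s)-b(\beta_0)}{b(\beta_1)-b(\beta_0)},\qquad
 \sigma=1-\tilde a(s),\qquad h(s)=1-\tilde b(\sigma).
\]
Then $h(0)=0$ and $h(1)=1$, and~\eqref{eq:jumps} gives
\begin{equation}\label{eq:hprime}
 h'(s)=\zeta^2e^\theta a'(\alpha_s)\,b'(\beta_\sigma)>0 .
\end{equation}

\begin{lemma}\label{lem:split}
If $u<1$, then $h'(1)\le1$. If $u>0$, then $h'(0)\le1$.
\end{lemma}

\begin{pf}
Let $u<1$. Mark each sample of $\pi$ that equals $u$ with probability $1-s$,
and move the marked samples to $u+\eta$. View $\bpi$ as the image, under
$y=1-\max_lx_l$, of a weighted law on tuples $(K;x_1,\dots,x_{K-1})$ of samples
with their marks. The move changes the weights by $O(\eta)$ and the positions
$y$ by at most $\eta$.

The functional $\cB$ is a smooth function of finitely many multilinear
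integrals with Lipschitz kernels. So the changes of weights and of positions
contribute additively, up to $O(\eta^2)$. By~\eqref{eq:var}
and~\eqref{eq:sym}, the change of weights contributes $O(\eta^2)$. By dominated
convergence, the right derivative at $\eta=0$ is found by moving a fraction
$1-s$ of the atom of $\pi$ up, and a fraction $\sigma$ of the atom of $\bpi$
down, at unit speed.

The derivatives of the three terms of~\eqref{eq:B}, divided by $\theta c$, are
\begin{gather*}
 e^{\theta u}\int_{\alpha_s}^{\alpha_1}a,\qquad
 -e^{\theta(1-u)}\int_{\beta_0}^{\beta_\sigma}b,\\
 -(\alpha_1-\alpha_s)e^{\theta u}a(\alpha_0)
 +(\beta_\sigma-\beta_0)e^{\theta(1-u)}b(\beta_0)
 -\zeta^{-1}(\alpha_1-\alpha_s)(\beta_1-\beta_\sigma).
\end{gather*}
For the third, we used the identities
$\int_{y>1-u}e^{\theta(u+y-1)}d\bpi=\zeta e^{\theta u}a(\alpha_0)$ and
$\int_{x>u}e^{\theta(x-u)}d\pi=\zeta e^{\theta(1-u)}b(\beta_0)$, which follow
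from~\eqref{eq:sym}. Its last summand comes from the pairs $(x,y)=(u,1-u)$ in
which only $x$ moves.

By~\eqref{eq:jumps}, the three derivatives add up to
$\zeta^{-1}(\alpha_1-\alpha_0)(\beta_1-\beta_0)D(s)$, where
\[
 D(s)=\int_s^1\tilde a-\int_0^\sigma\tilde b-(1-s)(1-\sigma)
 =\int_s^1\tilde a'(v)\,[h(v)-v]\,dv .
\]
The last equality follows by differentiating in $s$, since both sides vanish at
$s=1$. Minimality gives $D(s)\ge0$ for all $s$. Letting $s\to1$ gives
$h'(1)\le1$.

If $u>0$, move the unmarked fraction $s$ down instead. A fraction $1-\sigma$ of
the atom of $\bpi$ then moves up. The same calculation applies with $D(s)$
replaced by
\[
 -\int_0^s\tilde a+\int_\sigma^1\tilde b-(1-s)(1-\sigma)
 =\int_0^s\tilde a'(v)\,[v-h(v)]\,dv .
\]
This is non-negative for all $s$, so $h'(0)\le1$.
\end{pf}

\subsection{There Is No Atom in $(0,1)$}

We use the Schwarzian derivative $\mathsf Sg=g'''/g'-\frac32(g''/g')^2$, as in
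the study of interval maps~\cite{Singer}. It vanishes on affine maps and
satisfies $\mathsf S(f\circ g)=(\mathsf Sf\circ g)\,g'^2+\mathsf Sg$.
By~\eqref{eq:cubic},
\[
 \mathsf Sa(s)=\frac{6\epsilon_1(1-6\epsilon_1s^2)}{(1+3\epsilon_1s^2)^2}>0
 \qquad(0\le s<1),
\]
and likewise for $b$. Hence $\mathsf Sh>0$ on $(0,1)$. Since
$\mathsf Sh=-2\sqrt{h'}\,\big[(h')^{-1/2}\big]''$, the function $(h')^{-1/2}$
is strictly concave.

If $0<u<1$, Lemma~\ref{lem:split} shows that $(h')^{-1/2}\ge1$ at both ends of
$[0,1]$. Then $h'<1$ on $(0,1)$, which contradicts $h(1)-h(0)=1$. So $\pi$ has
no atom in $(0,1)$.

\subsection{There Is Mass in $(0,1)$ for Large $\theta$}

Suppose that, along a sequence $\theta\to\infty$, a minimizing saddle point has
$\pi=\alpha\delta_0+(1-\alpha)\delta_1$ and
$\bpi=\beta\delta_0+(1-\beta)\delta_1$. Equations~\eqref{eq:sym} become
\begin{equation}\label{eq:rseq}
\begin{aligned}
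 1-\beta&=\zeta a(\alpha),&\qquad\beta&=\zeta e^\theta[a(1)-a(\alpha)],\\
 1-\alpha&=\zeta b(\beta),&\alpha&=\zeta e^\theta[b(1)-b(\beta)].
\end{aligned}
\end{equation}
Apply Lemma~\ref{lem:split} to the atom at $0$ if $\alpha>0$, and to the atom
at $1$ if $\alpha=0$. In both cases~\eqref{eq:hprime} gives
\begin{equation}\label{eq:kappa}
 \kappa\equiv\zeta^2e^\theta a'(\alpha)\,b'(\beta)\le1 .
\end{equation}
Conditions~\eqref{eq:rseq} and~\eqref{eq:kappa} are symmetric in rows and
columns, so we may assume that $\alpha\le\beta$.

Put $t=e^{-\theta}$ and $w=(1-\alpha)(1-\beta)/t$. Then $\zeta=1+(1-t)w$ and
$tf_K(\pi)=1-(1-t)\alpha^K$. The first equation in~\eqref{eq:rseq} gives
\[
 \frac w{1+w}\le\frac w\zeta
 =\sum_{K=2,4}\frac{K\rho_K}c\,\frac{(1-\alpha)\alpha^{K-1}}{1-(1-t)\alpha^K}
 \le\frac\alpha{1+\alpha}.
\]
Hence $w\le\alpha$. In particular $(1-\beta)^2\le tw\le t$, so $\beta\to1$.

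When $\alpha>0$, the first and last equations in~\eqref{eq:rseq} give
\[
 \kappa=\frac{\alpha a'(\alpha)}{a(\alpha)}\cdot
 \frac{(1-\beta)b'(\beta)}{b(1)-b(\beta)}
 =\frac{1+3\epsilon_1\alpha^2}{1+\epsilon_1\alpha^2}\cdot
 \frac{1+3\epsilon_2\beta^2}{1+\epsilon_2(1+\beta+\beta^2)} .
\]
The second factor tends to one, and $\epsilon_1\ge\epsilon/2$.
So~\eqref{eq:kappa} forces $\alpha\to0$ along the whole sequence.

It follows that $w\to0$, $\zeta\to1$ and $(1-\beta)/t\to0$. Therefore
$tf_K(\pi)\to1$ and $f_C(\bpi)\to1$ for degrees two and four. The definition of
$\kappa$ now gives
\[
 \kappa\to\frac1{1+\epsilon}\cdot\frac{1+3\epsilon}{1+\epsilon}>1,
\]
because $0<\epsilon<1$. This contradicts~\eqref{eq:kappa} and completes the
proof of Theorem~\ref{th:rsb}.

\end{document}
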